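# Negative Effective Degrees of Freedom and Overfitting of Penalized BIC in Multivariate Spatio-Temporal Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nishii, Ohta and Tanaka (2026) compare multivariate spatio-temporal regressions by a penalized BIC (pBIC), which combines ridge estimation with effective degrees of freedom computed from the observed information. This paper studies when pBIC adds a spatial error matrix that is absent from the true model. We assume Gaussian errors, a fixed number $K\ge2$ of responses on $n$ regions, a compact parameter space, and nondegenerate weights and regressors. The ridge weight is searched over $[0,\bar\gamma_n]$ with $\bar\gamma_n=o(n)$.

The answer depends on the asymmetry $a_n=\|W-W'\|_F^2$ of the weight matrix. The overfitting probability vanishes if $\bar\gamma_n=o(a_n+\sqrt n)$. It stays positive if $a_n=O(\sqrt n)$ and the search reaches order $\sqrt n$. Row-standardized square lattices have $a_n\asymp\sqrt n$.

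Exact limits are obtained when the true spatial lag matrix is zero and $\bar\gamma_n/\sqrt n\to\infty$. If $a_n=o(\sqrt n)$, the overfitting probability tends to $1/2$ for $K=2$, to about $0.877$ for $K=3$, and to a limit approaching one as $K$ grows. In the bivariate spatial error model with symmetric weights, the effective degrees of freedom reach order $-n^{1/6}$ with limiting probability $1/2$. Using the expected information makes the choice between the two models consistent for every degree of asymmetry.

## 1. Introduction

Multivariate spatial regression describes several regional outcomes that may influence one another through neighboring regions. Yang and Lee (2017) developed identification and likelihood theory for the spatial lag version. The multivariate general nesting spatio-temporal (MGNST) model of Nishii, Ohta and Tanaka (2026) contains both a spatial lag matrix $R$ and a spatial error matrix $\Lambda$. They estimate these matrices with a ridge penalty and choose the model and the penalty weight jointly by minimizing pAIC or pBIC. Both criteria replace the parameter count by a trace, following Konishi and Kitagawa (1996) and Hastie, Tibshirani and Friedman (2009).

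This replacement can decide the outcome. In their application, a model with 23 parameters is assigned 17.0 effective degrees of freedom, and the reduction moves it to first place. It is therefore natural to ask how many degrees of freedom the search can remove, and whether pBIC still rejects unnecessary parameters. Their asymptotic analysis concerns a prespecified model with nonsingular limiting information and does not address selection.

In regular regression problems, BIC-type tuning with effective degrees of freedom is known to give consistent selection for suitable penalties (Wang, Li and Tsai, 2007; Zhang, Li and Tsai, 2010). Degrees of freedom defined through covariances can be nonmonotone in the amount of regularization or can exceed the model dimension (Kaufman and Rosset, 2014; Janson, Fithian and Hastie, 2015; Bernardi, Canale and Stefanucci, 2025). The failure found here is different. The trace tends to $-\infty$ in a correctly specified model of fixed dimension, although the estimator remains consistent.

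Several ingredients of our analysis are classical. Singular information can produce $n^{-1/4}$ rates and a likelihood that is bimodal with probability one half (Sargan, 1983; Rotnitzky et al., 2000). Lee (2004) found irregular information in univariate spatial models with many neighbors. Treating a model as a subset of a regular family goes back to Chernoff (1954). A skew-symmetric matrix is also the key unknown in the real factorization of matrix polynomials (Gift and Woerdeman, 2024). Our contribution is to determine how the information criteria behave along the ridge path.

There are three main results, all for Gaussian data under the assumptions of Section 2.2. First, we locate a threshold at $\sqrt n$, both for the asymmetry of $W$ and for the length of the search interval. Second, when the true lag matrix is zero and the search extends beyond order $\sqrt n$, we compute the limiting overfitting probability. This is done for all $K$ below the asymmetry threshold and for $K=2$ at the threshold. We also find the divergence rate in the symmetric bivariate error model. Third, we give a corrected criterion that chooses consistently between the models with and without $\Lambda$.

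Section 2 describes the model and the criteria. Section 3 states the results on overfitting, and Section 4 gives the correction. Section 5 treats lattice designs, and Section 6 concludes. Proofs are collected in Appendices A–C.

## 2. Background on the MGNST Model and Its Criteria

### 2.1. The model and the penalized criteria

The stacked response $y:Kn\times1$ satisfies
$$
S_R\,y=X\beta+u,\qquad S_\Lambda u=\epsilon\sim N(0,\Sigma\otimes I_n),
$$
where $S_R=I_{Kn}-R\otimes W$ and $S_\Lambda=I_{Kn}-\Lambda\otimes W$. The design $X$ contains the covariates and the responses of the preceding period, and is treated as fixed. Let $\ell(\theta)$ be the log-likelihood of $\theta=(R,\Lambda,\beta,\Sigma)$, and let $\theta_0$ be the true value. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product.

We compare a model $M_1$, in which $\Lambda$ is free, with its submodel $M_0$, in which $\Lambda=0$. The matrix $R$ is either free in both or zero in both. In the labels of Nishii, Ohta and Tanaka, these pairs are (1111, 1011) and (0111, 0011). The dimensions satisfy $d_1=d_0+K^2$.

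In each model, let $\hat\theta_\gamma$ be any global maximizer of
$$
\ell(\theta)-\tfrac\gamma2\big(\|R\|^2+\|\Lambda\|^2\big)=\ell(\theta)-\tfrac\gamma2\,\theta'D\theta .
$$
With $\mathcal I=-\nabla^2\ell(\hat\theta_\gamma)$, define
$$
d_{\rm eff}=\operatorname{tr}\{\mathcal I(\mathcal I+\gamma D)^{-1}\},\qquad
{\rm pBIC}=-2\ell(\hat\theta_\gamma)+d_{\rm eff}\log(Kn). \tag{1}
$$
The pAIC has $2$ in place of $\log(Kn)$. At $\gamma=0$ we take $d_{\rm eff}$ to be the dimension. Positive values of $\gamma$ at which the inverse does not exist are omitted.

Each criterion is minimized over $\gamma\in[0,\bar\gamma_n]$. Let $p_n$ be the probability that $M_1$ has the strictly smaller infimum of pBIC. Define the **deficit** of the larger model and its supremum by
$$
\delta_n(\gamma)=d_1-d_{\rm eff}=\operatorname{tr}\{\gamma D(\mathcal I+\gamma D)^{-1}\},\qquad
\delta_n^*=\sup_{\gamma\le\bar\gamma_n}\delta_n(\gamma).
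$$

### 2.2. Assumptions

Let $K\ge2$, the dimension of $\beta$ and the value $\theta_0$ be fixed as $n\to\infty$. Put $\mu_0=E(y)$, and let $G_{\mu_0}$ be the matrix of the linear map $R\mapsto(R\otimes W)\mu_0$. The following conditions are assumed throughout, with a constant $c>0$.

- **(A1)** $W$ has zero diagonal and bounded operator norm. The Gram matrix of $I_n$, $W+W'$ and $W'W$ has smallest eigenvalue at least $cn$.
- **(A2)** $\|X\|=O(\sqrt n)$, and the smallest singular value of $[G_{\mu_0},X]$ is at least $c\sqrt n$. The block $G_{\mu_0}$ is omitted if $R$ is fixed at zero.
- **(A3)** The parameter space of $M_1$ is a fixed compact set with $\theta_0$ in its interior. On this set, $\Sigma$ is positive definite, and $S_R^{-1}$ and $S_\Lambda^{-1}$ have uniformly bounded operator norms.
- **(A4)** $\bar\gamma_n=o(n)$.

When $W\ne W'$, (A1) and (A2) imply both identifiability conditions of Nishii, Ohta and Tanaka. Condition (A4) is the one they give for the penalty to preserve consistency of the estimator.

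We use the notation
$$
a_n=\|W-W'\|^2,\qquad v_n=\|W^\perp\|^2,\qquad q=K(K-1)/2,
$$
where $W^\perp$ is the residual of $W'W$ after orthogonal projection on the span of $I_n$ and $W+W'$. By (A1), $a_n=O(n)$ and $v_n\asymp n$.

## 3. Overfitting of the Penalized Criteria

Throughout this section $\Lambda_0=0$, so $p_n$ is the probability of overfitting.

### 3.1. The role of asymmetry

Let $\Omega=\Sigma^{-1}$ and $C=\Lambda'\Omega\Lambda$. Write $\Omega\Lambda=B+T$, with $B$ symmetric and $T$ skew-symmetric. The precision matrix of $u$ is
$$
P=\Omega\otimes I_n-B\otimes(W+W')-T\otimes(W-W')+C\otimes W'W. \tag{2}
$$
The $q$ free entries of $T$ describe the direction of dependence between responses. Near $\Lambda=0$, they affect $P$ to first order only through $W-W'$, and otherwise to second order through $C$.

An informal calculation shows the consequence. Take $K=2$, $R_0=0$ and $W=W'$. After rescaling, the penalized profile log-likelihood of the single entry $t$ of $T$ is approximately
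$$
(z-s)t^2-t^4/2,
$$
where $z$ is standard normal and $s$ is proportional to $\gamma/\sqrt n$. If $s>z>0$, the penalty holds the estimate at $t=0$, which is a local minimum of the unpenalized profile. This direction contributes $-z/(s-z)$ to $d_{\rm eff}$. Minimizing the criterion then drives $s$ toward the pole at $z$.

### 3.2. The threshold

**Proposition 1**: (Conditions for overfitting)

1. If $\bar\gamma_n=o(a_n+\sqrt n)$, then $\delta_n^*\to0$ in probability and $p_n\to0$.
2. If $a_n=O(\sqrt n)$ and $\liminf\bar\gamma_n/\sqrt n>0$, then $\liminf p_n>0$. Moreover, $\liminf\Pr(\delta_n^*>N)>0$ for every $N$.
3. If $R_0=0$ and $a_n/\sqrt n\to\infty$, then $\delta_n^*\le q+o_p(1)$ and $p_n\to0$.

Consequently, if $R_0=0$ or $\min(a_n,\bar\gamma_n)=O(\sqrt n)$, then
$$
p_n\to0\quad\Longleftrightarrow\quad\min(\bar\gamma_n,\sqrt n)=o(a_n+\sqrt n). \tag{3}
$$

Part 1 covers the ordinary BIC and any fixed search region. The proposition also holds when the search is restricted to zero and the points of a fixed geometric progression below $\bar\gamma_n$, because the proof of part 2 uses a single weight of order $\sqrt n$.

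### 3.3. Limiting probabilities

Let $\Gamma$ be a symmetric $K\times K$ random matrix with density proportional to $\exp(-\|\Gamma\|^2/2)$, that is, a matrix from the Gaussian orthogonal ensemble. Denote its eigenvalues by $\omega_1\ge\dots\ge\omega_K$, and put
$$
\pi_K=\Pr(\omega_1+\omega_2>0).
$$

**Proposition 2**: (Asymmetry below the threshold)

Suppose that $R_0=0$, $a_n=o(\sqrt n)$ and $\bar\gamma_n/\sqrt n\to\infty$. Then
$$
p_n\to\pi_K,\qquad \Pr(\delta_n^*>N)\to\pi_K\quad\text{for every }N>q.
$$
The probability that pAIC prefers $M_1$ has lower limit at least $\pi_K$. Furthermore,
$$
\pi_2=\frac12,\qquad
\pi_3=\frac12+\frac{\sqrt2+\arctan\sqrt2}{2\pi}\approx0.877,\qquad
\pi_K\ge1-2^{-\lfloor K/2\rfloor}.
$$

The limit does not depend on the covariates, on $\Sigma_0$, or on any further feature of $W$.

**Proposition 3**: (Asymmetry at the threshold)

Suppose that $K=2$, $R_0=0$, $a_n/\sqrt{v_n}\to\alpha\in(0,\infty)$ and $\bar\gamma_n/\sqrt n\to\infty$. Let $z$ and $\eta$ be independent standard normal variables. Then, for every $N>1$,
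$$
\Pr(\delta_n^*>N)\to\Pr\big\{2(2z-\alpha)^3>27(N-1)^2(2N+1)\,\alpha\eta^2\big\},
$$
and
$$
p_n\to\Pr\big\{2(2z-\alpha)^3>2187\,\alpha\eta^2\big\}. \tag{4}
$$

### 3.4. The rate of divergence

In a finite sample, a small term that is odd in $t$ smooths out the pole of Section 3.1. This term determines how negative $d_{\rm eff}$ becomes.

**Proposition 4**: (The $n^{1/6}$ law)

Suppose that $K=2$, $W=W'$, $R$ is fixed at zero in both models, and $\bar\gamma_n/\sqrt n\to\infty$. Let $\sigma_1,\sigma_2$ be the eigenvalues of $\Sigma_0$, and put $\nu=(\sigma_1^2-\sigma_2^2)/(\sigma_1^2+\sigma_2^2)$. Then, in model $M_1$,
$$
\left(\frac{v_n}{\|W\|^4}\right)^{1/6}\inf_{\gamma\le\bar\gamma_n}d_{\rm eff}
\ \xrightarrow{d}\
-\frac{2\max(z,0)}{3\,|z_1z_3+(z_2-\nu z)z_4|^{2/3}},
$$
where $z,z_1,\dots,z_4$ are independent standard normal variables. The normalizing factor has exact order $n^{-1/6}$.

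Proofs of Propositions 1–4 are given in Appendix C.

## 4. A Corrected Criterion

The divergence comes from negative eigenvalues of the observed information at the penalized estimate. Let ${\rm pBIC}_F$ be the criterion in Eq. (1) with $\mathcal I$ replaced by the expected information at $\hat\theta_\gamma$.

**Proposition 5**: (Consistency with the expected information)

Under (A1)–(A4), with probability tending to one, ${\rm pBIC}_F$ prefers $M_0$ if $\Lambda_0=0$ and prefers $M_1$ if $\Lambda_0\ne0$.

No condition on $a_n$ or $R_0$ is needed. When $\Lambda_0=0$, the corrected trace may still discount the $q$ directional parameters, but asymptotically it charges for the other $K(K+1)/2$ parameters of $\Lambda$. The proof is in Appendix C.

## 5. Analysis of Lattice Designs

Consider row-standardized contiguity weights on a cubic lattice of dimension $k$. Asymmetry arises only near the boundary, so $a_n\asymp n^{1-1/k}$.

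In the interior, $W$ is the transition matrix of a symmetric random walk. Let $m_j$ be its $j$-step return probability. Its spectral distribution has no atoms, which gives (A1) for large $n$, and
$$
v_n/n\to m_4-m_2^2-m_3^2/m_2 .
$$
Also, $W$ is similar to a symmetric contraction through a diagonal matrix with bounded condition number. The inverse bounds in (A3) therefore hold on compact sets where $R$ and $\Lambda$ have spectral radius below one.

Under (A2), Proposition 1 now gives a rule in terms of dimension: **if $\bar\gamma_n\asymp\sqrt n$, the overfitting probability of pBIC vanishes exactly when $k\ge3$.** This holds for every $R_0$.

In the plane the constants are explicit.

- For rook contiguity, $4\sqrt n+O(1)$ edges join sites of degrees 3 and 4, and $(m_2,m_3,m_4)=(4/4^2,\,0,\,36/4^4)$.
- For queen contiguity, $12\sqrt n+O(1)$ edges join sites of degrees 5 and 8, and $(m_2,m_3,m_4)=(8/8^2,\,24/8^3,\,216/8^4)$.

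Table 1 lists the resulting limits. The decimals are numerical evaluations of Eq. (4).

**Table 1.** Limiting overfitting probability for $K=2$, $R_0=0$ and $\sqrt n\ll\bar\gamma_n\ll n$.

| Row-standardized design | $a_n$ | $\lim a_n/\sqrt{v_n}$ | $\lim p_n$ |
|---|---|---|---|
| Torus | $0$ | $0$ | $1/2$ |
| Line | $1$ | $0$ | $1/2$ |
| Square, rook | $\sim\sqrt n/18$ | $4/(9\sqrt5)$ | $0.055$ |
| Square, queen | $\sim27\sqrt n/200$ | $54/(25\sqrt5)$ | $0.014$ |
| Cube, $k\ge3$ | $\asymp n^{1-1/k}$ | $\infty$ | $0$ |

Although the boundary contains a vanishing fraction of the sites, it lowers the limit from $1/2$ on the torus to about $0.014$ on the queen lattice. The queen lattice is the simulation design of Nishii, Ohta and Tanaka. Since $a_n=o(n)$ there, the nonsingular limiting information assumed in their Appendix C is unavailable in $M_1$ at $\Lambda_0=0$.

## 6. Conclusion and Discussion

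Identifiability does not ensure that the trace in Eq. (1) measures complexity. With nearly symmetric weights, a search reaching order $\sqrt n$ can make the trace negative and cause pBIC to overfit. Adding further candidate models cannot restore consistency, since $M_0$ is not selected whenever $M_1$ beats it. For the comparison studied here, the failure is avoided by keeping $\bar\gamma_n=o(\sqrt n)$ or by using the expected information.

Irregular maps with $a_n\asymp n$ fall under part 1 of Proposition 1. Our results therefore neither explain nor contradict the value 17.0 mentioned in the Introduction. They do suggest reporting the smallest eigenvalue of the observed information together with $d_{\rm eff}$.

One regime is not classified, namely $R_0\ne0$ with $\sqrt n\ll a_n\lesssim\bar\gamma_n$. The exact limits in Propositions 2–4 also require a continuous search, and all results concern global maximizers. Local optimizers and non-Gaussian errors are left for future work.

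## Appendix A: Likelihood bounds and local expansions

Write $\mathcal A[x]=\langle x,\mathcal Ax\rangle$ for a quadratic form. Constants in $\lesssim$ and $\asymp$ do not depend on $n$.

Put $\psi=(R,\beta,\Omega,B)$, omitting $R$ if it is fixed, and $\phi=(\psi,C,T)$. Up to a constant, the log-likelihood is
$$
L(\phi)=\log|\det S_R|+\tfrac12\log\det P-\tfrac12(S_Ry-X\beta)'P(S_Ry-X\beta),
$$
with $P$ given by Eq. (2). Letting $C$ vary freely defines an *extended* Gaussian family on a fixed small ball around $\phi_0$. Model $M_1$ has smooth coordinates $(\psi,T)$, with $C=(B+T)'\Sigma(B+T)$. Define
$$
\Delta^2=n\|\psi-\psi_0\|^2+n\|C-C_0\|^2+a_n\|T-T_0\|^2 .
$$

**Lemma 1.** On $M_1$ and on the extended family, the Kullback–Leibler divergence from the true law is $\asymp\Delta^2$. There are $c>0$ and $\chi_n=O_p(1)$ such that, simultaneously for all $\theta$ in $M_1$,
$$
\ell(\theta)-\ell(\theta_0)\le-c\Delta^2+\chi_n\Delta .
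$$

**Proof.** The mean and precision of $y$ are $\mu=S_R^{-1}X\beta$ and $Q=S_R'PS_R$. The eigenvalues of $Q$ lie in a fixed compact subset of $(0,\infty)$. By the Gaussian formulas, both the divergence and the variance of the log-likelihood ratio are $\asymp\|\mu-\mu_0\|^2+\|Q-Q_0\|^2$.

We have
$$
S_R(\mu-\mu_0)=\{(R-R_0)\otimes W\}\mu_0+X(\beta-\beta_0),
$$
so (A2) gives $\|\mu-\mu_0\|^2\asymp n\|R-R_0\|^2+n\|\beta-\beta_0\|^2$. Next, $Q-Q_0$ differs from $S_{R_0}'(P-P_0)S_{R_0}$ by $O(\sqrt n\|R-R_0\|)$ in norm. Since $W-W'$ is orthogonal to all symmetric matrices, (A1) gives
$$
\|P-P_0\|^2\asymp n\big(\|\Omega-\Omega_0\|^2+\|B-B_0\|^2+\|C-C_0\|^2\big)+a_n\|T-T_0\|^2 .
$$
Thus the divergence and the variance are both $\asymp\Delta^2$.

The random part of $L$ is a cubic polynomial in $\phi$. Hence the centered log-likelihood ratios lie in a space of random variables of bounded dimension. Expand them in an orthonormal basis of this space. The Cauchy–Schwarz inequality bounds them simultaneously by $\chi_n\Delta$, with $E\chi_n^2=O(1)$. ∎

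From now on $\Lambda_0=0$ unless stated otherwise. Comparing the penalized objective at $\hat\theta_\gamma$ and $\theta_0$ gives $\ell(\hat\theta_\gamma)-\ell(\theta_0)\ge-\gamma\|R_0\|\Delta/\sqrt n$. By Lemma 1, in either model and for all $\gamma$,
$$
\Delta(\hat\theta_\gamma)\lesssim\chi_n+\frac{\gamma\|R_0\|}{\sqrt n}. \tag{5}
$$
Also $\|T\|^2\lesssim\|\Lambda\|^2\lesssim\|C\|$. Hence $\hat\theta_\gamma\to\theta_0$ in probability, uniformly in $\gamma\le\bar\gamma_n$. With probability tending to one, all these estimates are interior stationary points.

Choose $b_n$ with $a_n+\sqrt n\lesssim b_n\lesssim n$, and introduce
$$
x=(h,U,V)=\big(\sqrt n(\psi-\psi_0),\ \sqrt n\,C,\ \sqrt{b_n}\,T\big).
$$
Let $L_n(x)=L(\phi)-L(\phi_0)$, $Z_n=\nabla L_n(0)$ and $\mathcal J_n=\operatorname{Cov}(Z_n)$.

**Lemma 2.**

(a) $\mathcal J_n[x]\asymp\|h\|^2+\|U\|^2+(a_n/b_n)\|V\|^2$.

(b) $\nabla^2L_n(0)+\mathcal J_n=O_p(b_n^{-1/2})$. The derivatives of $L_n$ of orders three to five are $O_p(b_n^{-1/2})$, uniformly over the extended family.

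(c) Suppose that $b_n=\sqrt n$ and $\mathcal J_n\to\mathcal J$. Then $Z_n\to Z\sim N(0,\mathcal J)$ in distribution, and $Z_V$ is independent of $(Z_h,Z_U)$.

**Proof.** Part (a) follows from Lemma 1 by letting $\phi\to\phi_0$ for fixed $n$.

For (b), every derivative of $L$ in $\phi$ of fixed positive order is $O_p(n)$, uniformly on the ball. Indeed, the determinant terms give traces of products of bounded matrices, and $\|y\|^2+\|X\|^2=O_p(n)$. For order at least three with at most one $T$ index, rescaling divides by a factor $\gtrsim n\sqrt{b_n}$.

With at least two $T$ indices, only $\log\det P$ contributes. Each trace then contains two factors $W-W'$ and is $O(a_n)$, while rescaling divides by a factor $\gtrsim b_n^{3/2}$.

At $\phi_0$, the centered second derivatives are Gaussian linear-quadratic forms with variance $O(n)$. They vanish when both indices belong to $T$. Otherwise rescaling divides by a factor $\gtrsim\sqrt{nb_n}$. The information identity completes (b).

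For (c), each linear combination of $Z_n$ is a centered Gaussian linear-quadratic form with bounded variance. Its quadratic part has operator norm $O(n^{-1/4})$, so diagonalization gives the normal limit.

The unscaled $T$ score in direction $\dot T$ is $\frac12\epsilon'\{\dot T\otimes(W-W')\}\epsilon$. Its covariance with $\epsilon'M\epsilon$ is a fixed linear combination of
$$
\operatorname{tr}\{(W-W')(M_{ij}-M_{ij}')\},
$$
where the $M_{ij}$ are the $n\times n$ blocks of $M$. These blocks are symmetric for the $\Omega$, $B$ and $C$ scores, and the $\beta$ score is linear in $\epsilon$.

For the $R$ score, $M=(\Omega_0\dot R\otimes W)S_{R_0}^{-1}$. The blocks of $S_{R_0}^{-1}$ are polynomials in $W$. Transposing each block therefore gives $(I-R_0\otimes W')^{-1}$, which is also bounded in operator norm. The resolvent identity yields $\|M_{ij}-M_{ij}'\|\lesssim\sqrt{a_n}$. The scaled covariance is thus $O(a_n/n^{3/4})=o(1)$. ∎

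**The deficit in local coordinates.** Put $\vartheta=(h,V)$ and $E=\partial\theta/\partial\vartheta'$. At $\hat\theta_\gamma$, let $\tilde{\mathcal I}=E'\mathcal IE$ and $\tilde D=\gamma E'DE$. Then
$$
\delta_n(\gamma)=\operatorname{tr}\{\tilde D(\tilde{\mathcal I}+\tilde D)^{-1}\}. \tag{6}
$$
By stationarity, $\tilde{\mathcal I}+\tilde D$ is the negative Hessian of the penalized objective in $\vartheta$. Since $\Lambda=\Omega^{-1}(B+T)$ is affine in $T$, the chain rule gives
$$
\tilde{\mathcal I}=-\nabla_\vartheta^2\ell+O\big(\gamma\|\Lambda\|/\sqrt{nb_n}\big), \tag{7}
$$
$$
\tilde D[d\vartheta]=\gamma\big(\|dR\|^2+\|d\Lambda\|^2\big),\qquad
d\Lambda=b_n^{-1/2}\Sigma\,dV+O(n^{-1/2}\|dh\|). \tag{8}
$$

Suppose that the $hh$ block of $\tilde{\mathcal I}$ is uniformly positive definite, and that $\tilde{\mathcal I}+\varepsilon\tilde D$ is positive definite for some $\varepsilon\in[0,1)$. The eigenvalues of $\tilde D$ relative to $\tilde{\mathcal I}+\tilde D$ then lie in $[0,(1-\varepsilon)^{-1}]$. On the subspace $dV=0$, which has codimension $q$, the Rayleigh quotient is $O(\gamma/n)$. The Courant–Fischer theorem gives
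$$
\delta_n(\gamma)\le q/(1-\varepsilon)+O(\gamma/n). \tag{9}
$$

**Reduction to the deficit.** In $M_0$, apply Lemma 2 with $b_n=n$ and $U=V=0$. By Eq. (5), $\|\hat h\|=o_p(\sqrt n)$. Hence $\tilde{\mathcal I}$ is uniformly positive definite, and $d_{\rm eff}=d_0+o_p(1)$ uniformly in $\gamma$. Lemma 1 also gives $\sup\ell-\ell(\theta_0)=O_p(1)$ in both models. Therefore, uniformly in $\gamma\le\bar\gamma_n$,
$$
\frac{{\rm pBIC}(M_1,\gamma)-\inf{\rm pBIC}(M_0,\cdot)}{\log(Kn)}\ \ge\ K^2-\delta_n(\gamma)+o_p(1). \tag{10}
$$
By Eq. (5) and the inequality preceding it, $\ell(\hat\theta_\gamma)-\ell(\theta_0)=O_p(1)$ uniformly over any range $\gamma=O(\sqrt n)$, and over the whole search interval if $R_0=0$. On these ranges Eq. (10) holds with equality.

## Appendix B: The limit of the ridge path

In this appendix $a_n=O(\sqrt n)$ and $b_n=\sqrt n$. Every subsequence has a further subsequence along which $\mathcal J_n$, $a_n/\sqrt n$ and $v_n/n$ converge, and it suffices to work along such a subsequence. By Lemma 2(a), $\mathcal J_{VV}$ is either zero or positive definite.

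After one more extraction, Skorokhod's representation lets us assume that, almost surely, $Z_n\to Z$ and the finitely many $O_p(1)$ factors in Lemmas 1 and 2 are bounded. We then argue for a fixed outcome.

Let $\gamma=g\sqrt n$ and $\Pi[V]=\|\Sigma_0V\|^2$. On $M_1$ we have $U=V'\Sigma_0V+O(n^{-1/4})$ locally. Up to an additive constant, the penalized objective is therefore
$$
\langle Z_n,x\rangle-\tfrac12\mathcal J_n[x]-g\langle R_0,h_R\rangle-\tfrac g2\Pi[V]+O(n^{-1/4}),
\qquad x=(h,V'\Sigma_0V,V), \tag{11}
$$
where $h_R$ is the $R$ component of $h$. The remainder bound holds with five derivatives, uniformly on compact sets of $(h,V,g)$.

Passing to the limit and maximizing over $h$ leaves, up to a constant,
$$
f_g(V)=\langle Z_V,V\rangle-\tfrac12\mathcal J_{VV}[V]-\tfrac g2\Pi[V]
+\langle\zeta+g\zeta_1,V'\Sigma_0V\rangle-\tfrac12\mathcal K[V'\Sigma_0V]. \tag{12}
$$
Here
$$
\mathcal K=\mathcal J_{UU}-\mathcal J_{Uh}\mathcal J_{hh}^{-1}\mathcal J_{hU},\qquad
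\zeta=Z_U-\mathcal J_{Uh}\mathcal J_{hh}^{-1}Z_h,\qquad
\zeta_1=\mathcal J_{Uh}\mathcal J_{hh}^{-1}(R_0,0,0,0).
$$
The form $\mathcal K$ is positive definite, and $\zeta\sim N(0,\mathcal K)$ is independent of $Z_V$. The last term in Eq. (12) is at most $-c\|V\|^4$.

**Lemma 3.** Let $\gamma_n\le\bar\gamma_n$ and $\gamma_n/\sqrt n\to g\in[0,\infty]$.

(a) If $g<\infty$, the local estimates are bounded, and every limit point $\hat V$ of their $V$ components maximizes $f_g$. If $f_g''(\hat V)$ is nonsingular, then along the corresponding subsequence
$$
\delta_n(\gamma_n)\to g\operatorname{tr}\big[\Pi\{-f_g''(\hat V)\}^{-1}\big].
$$

(b) If $g=\infty$ and $R_0=0$, then $\limsup\delta_n(\gamma_n)\le q$.

**Proof.** In both cases, boundedness follows from Eq. (5) and $\|V\|^2\lesssim\|U\|$.

For (a), Eq. (11) gives the claim about maximizers and the convergence of Hessians. By Eq. (8), $\tilde D\to\operatorname{diag}(0,g\Pi)$. The $VV$ block of the inverse Hessian is the inverse of the profile Hessian, so Eq. (6) gives the limit.

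For (b), Eq. (7) and Lemma 2 show that $\tilde{\mathcal I}$ is bounded and has a uniformly positive definite $hh$ block. By Eq. (8),
$$
\tilde D[d\vartheta]\ge c(\gamma_n/\sqrt n)\|dV\|^2-o(1)\|dh\|^2 .
$$
For each $\varepsilon\in(0,1)$, the matrix $\tilde{\mathcal I}+\varepsilon\tilde D$ is thus eventually positive definite. Apply Eq. (9). ∎

The sequence $\gamma_n$ may depend on the outcome, so Lemma 3 also controls suprema over $\gamma$.

**Lemma 4.** Almost surely, every critical point of $f_0$ has a nonsingular Hessian.

**Proof.** If $\mathcal J_{VV}$ is positive definite, then $Z_V$ has a density and is independent of $\zeta$. The claim follows from Sard's theorem applied to the gradient of $f_0-\langle Z_V,\cdot\rangle$.

Otherwise $Z_V=0$. After linear changes of variables,
$$
f_0(V)=\langle\zeta,V'V\rangle-\tfrac12\mathcal K[V'V],
$$
where $\zeta$ has a density. Put $H=\zeta-\mathcal K(V'V)$. Then $V$ is critical exactly when $HV+VH=0$.

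At a critical point, $H$ commutes with $V'V$. Let $e$ be a common unit eigenvector with $Ve\ne0$. The vectors $e$ and $Ve$ are orthogonal, have opposite $H$-eigenvalues, and span a plane invariant under $H$ and $V$. By induction, in some orthonormal basis,
$$
V=\operatorname{diag}(s_1J,\dots,s_rJ,0),\qquad
H=\operatorname{diag}(k_1,-k_1,\dots,k_r,-k_r,l_1,\dots,l_{K-2r}),
$$
where $s_i>0$ and $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$.

Thus $\zeta=H+\mathcal K(V'V)$ is a smooth function of the basis and of $K$ scalars. This is a total of $K(K+1)/2$ parameters, the dimension of the space of symmetric matrices. Imposing $s_i=s_j$ or $l_i+l_j=0$ for some $i\ne j$ confines $\zeta$ to a null set, which we discard.

Let $\mathcal S_r$ be the manifold of skew-symmetric matrices of rank $2r$ with distinct $s_i$. Its tangent space at $V$ consists of the skew-symmetric matrices whose $\ker V\times\ker V$ block vanishes.

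The differential of $V\mapsto V'V$ annihilates $Y$ exactly when $YV+VY=0$. Such a $Y$ commutes with $V^2$ and is therefore block diagonal. On each plane it is a multiple of $J$ that anticommutes with $J$, hence zero. The kernel of the differential is thus the space $\mathcal N$ of skew-symmetric matrices supported on $\ker V$, which complements the tangent space.

It follows that $V\mapsto V'V$ is an immersion on $\mathcal S_r$. The gradient of $f_0|_{\mathcal S_r}$ is then a submersion in $\zeta$. By parametric transversality (Guillemin and Pollack, 1974, Chapter 2), all critical points of $f_0|_{\mathcal S_r}$ are nondegenerate for almost every $\zeta$.

Finally, for $Y\in\mathcal N$ and any skew-symmetric $Y_1$, we have $f_0''(V)(Y,Y_1)=2\operatorname{tr}(HY'Y_1)$. This vanishes if $Y_1$ is tangent to $\mathcal S_r$. On $\mathcal N$ it gives the nonsingular form $2\sum_{i<j}(l_i+l_j)Y_{ij}^2$. The full Hessian is therefore nonsingular. ∎

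**The case $R_0=0$.** Here $\zeta_1=0$. The $C$ score in direction $\dot C$ is the centered version of $-\frac12\epsilon'(\dot C\otimes W'W)\epsilon$. Replacing $W'W$ by $W^\perp$ subtracts a combination of the $\Omega$ and $B$ scores. The result is uncorrelated with all $\psi$ scores, because $W^\perp$ is orthogonal to $I_n$, $W$ and $W'$.

Put $\bar v=\lim v_n/n$ and $\tilde V=\Sigma_0^{1/2}V\Sigma_0^{1/2}$. The variance formula for Gaussian quadratic forms gives
$$
\mathcal K[V'\Sigma_0V]=\frac{\bar v}2\|\tilde V'\tilde V\|^2,\qquad
\langle\zeta,V'\Sigma_0V\rangle=\sqrt{\frac{\bar v}2}\,\langle\Gamma,\tilde V'\tilde V\rangle,\qquad
\mathcal J_{VV}[V]=\frac{\|\tilde V\|^2}2\lim\frac{a_n}{\sqrt n}, \tag{13}
$$
with $\Gamma$ distributed as in Section 3.3.

## Appendix C: Proofs of the Propositions

**Proof of Proposition 1.** *Parts 1 and 3.* By taking subsequences, we may assume that $a_n=O(\sqrt n)$ or $a_n/\sqrt n\to\infty$. In the first case, the hypothesis of part 1 gives $\bar\gamma_n=o(\sqrt n)$. Lemmas 3(a) and 4, with $g=0$, then give $\delta_n^*\to0$.

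In the second case take $b_n=a_n$. Under either hypothesis, Eq. (5) gives $\|\hat x\|=o_p(a_n/\sqrt n)$ uniformly in $\gamma$. This is also $o_p(\sqrt{a_n})$. By Lemma 2,
$$
-\nabla^2L_n(\hat x)=\mathcal J_n+o_p(1),\qquad \nabla L_n(\hat x)=o_p(a_n/\sqrt n),
$$
and $\mathcal J_n$ is uniformly positive definite.

Let $E_1$ be the Jacobian of $(h,V)\mapsto(h,U,V)$, so that $E_1'E_1\succeq I$. The second derivatives of this map are $O(\sqrt n/a_n)$. Hence
$$
-\nabla_\vartheta^2\ell=E_1'\{\mathcal J_n+o_p(1)\}E_1+o_p(1).
$$
Since $\|\hat\Lambda\|\lesssim\|\hat x\|/\sqrt{a_n}$, the error in Eq. (7) is $o_p(1)$. Thus $\tilde{\mathcal I}$ is uniformly positive definite with probability tending to one.

Eqs. (6) and (8) now give $0\le\delta_n(\gamma)\lesssim\gamma/a_n$, as needed for part 1. Eq. (9) with $\varepsilon=0$ gives the bound in part 3. In both parts, $p_n\to0$ follows from Eq. (10) and $q<K^2$.

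*Part 2.* Take deterministic weights $\gamma_n\asymp\sqrt n$ in the search set. Pass to a subsequence as in Appendix B with $\gamma_n/\sqrt n\to g>0$. Consider the values $Z_V=0$ and $\zeta=\tau I-g\zeta_1$, which lie in the support of $(Z_V,\zeta)$ for every real $\tau$. At these values,
$$
f_g(V)=-\tfrac12\mathcal Q[V]-\tfrac12\mathcal K[V'\Sigma_0V],\qquad
\mathcal Q[V]=\mathcal J_{VV}[V]+g\Pi[V]-2\tau\operatorname{tr}(V'\Sigma_0V).
$$
There is $\tau^*>0$ such that $\mathcal Q$ is positive definite for $\tau<\tau^*$ and singular at $\tau^*$. For $\tau<\tau^*$ the unique maximizer is zero, and $g\operatorname{tr}(\Pi\mathcal Q^{-1})\to\infty$ as $\tau\uparrow\tau^*$.

Fix $\tau$ so that this trace exceeds $N$. For nearby values of $(Z_V,\zeta)$, the quartic term keeps the maximizers bounded, so they remain close to zero. The trace in Lemma 3(a) therefore exceeds $N$ on a neighborhood of positive probability.

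Fatou's lemma gives $\liminf\Pr\{\delta_n(\gamma_n)>N\}>0$ along the subsequence. Every subsequence has a further subsequence of this kind, so the same holds for the whole sequence. Taking $N=K^2+1$ and using equality in Eq. (10) gives $\liminf p_n>0$.

*The equivalence.* If the right side of Eq. (3) fails, part 2 applies along a subsequence. If it holds, then under the stated restriction every subsequence has a further subsequence covered by part 1 or part 3. ∎

**Proof of Proposition 2.** Here $\mathcal J_{VV}=0$ and $Z_V=0$. By Eqs. (12) and (13),
$$
f_g(V)=-\tfrac12(\mathcal Q_0+g\Pi)[V]-\tfrac12\mathcal K[V'\Sigma_0V],\qquad
\mathcal Q_0[V]=-\sqrt{2\bar v}\sum_{i<j}(\omega_i+\omega_j)\tilde V_{ij}^2,
$$
where $\tilde V$ is written in an eigenbasis of $\Gamma$.

If $\omega_1+\omega_2<0$, then $\mathcal Q_0$ is positive definite. Zero is the unique maximizer for every $g$, and $g\operatorname{tr}\{\Pi(\mathcal Q_0+g\Pi)^{-1}\}\le q$. Lemma 3 gives $\limsup\delta_n^*\le q$.

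If $\omega_1+\omega_2>0$, there is $g^*>0$ such that $\mathcal Q_0+g\Pi$ is positive definite for $g>g^*$ and singular at $g^*$. The same trace diverges as $g\downarrow g^*$. Since $\bar\gamma_n/\sqrt n\to\infty$, Lemma 3(a) gives $\delta_n^*\to\infty$.

Both limits now follow, using equality in Eq. (10). The difference of the minimized pAIC values is $-2\delta_n^*+O_p(1)$, which proves the claim for pAIC.

For $K=2$, the sum $\omega_1+\omega_2=\operatorname{tr}\Gamma$ is centered normal. In general, $\omega_1+\omega_2\ge\Gamma_{2j-1,2j-1}+\Gamma_{2j,2j}$ for $j\le\lfloor K/2\rfloor$. These sums are independent centered normal variables, which gives the lower bound.

For $K=3$, the ordered eigenvalues have density proportional to $\prod_{i<j}(\omega_i-\omega_j)\exp(-\sum\omega_i^2/2)$. Integrating out $\omega_1-\omega_2$ shows that $w=(\omega_1+\omega_2-2\omega_3)/\sqrt6$ has density
$$
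\sqrt{2/\pi}\,\big\{(3w^2/2-1)e^{-w^2/2}+e^{-2w^2}\big\},\qquad w>0,
$$
and is independent of the standard normal variable $z=\operatorname{tr}\Gamma/\sqrt3$. Hence
$$
1-\pi_3=\Pr(z<-w/\sqrt2)=\frac{\arctan\sqrt2+\arctan(2\sqrt2)-\sqrt2}{2\pi}.
$$
The identity $\arctan(2\sqrt2)=\pi-2\arctan\sqrt2$ gives the stated value. ∎

**Proof of Proposition 3.** Put $\tilde V=\bar v^{-1/4}tJ$. Eqs. (12) and (13) become
$$
f(t)=\sqrt\alpha\,\eta t+(z-\alpha/2-s)t^2-t^4/2,
$$
where $z=\operatorname{tr}\Gamma/\sqrt2$ and $s$ is a fixed positive multiple of $g$.

After changing the sign of $t$ if necessary, the linear coefficient is $e=\sqrt\alpha|\eta|>0$. The maximizer is then positive, and it is the unique positive solution of
$$
2s=2z-\alpha+e/t-2t^2 .
$$
There $-f''(t)=e/t+4t^2>0$, so the limiting deficit is
$$
\frac{2s}{-f''(t)}=\frac{2z-\alpha+e/t-2t^2}{e/t+4t^2}.
$$
This tends to $1=q$ as $s\to\infty$. By Lemma 3, $\delta_n^*$ converges to its supremum over $s\ge0$.

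For $N>1$, the supremum exceeds $N$ exactly when
$$
2z-\alpha>\min_{t>0}\Big\{\frac{(N-1)e}t+(4N+2)t^2\Big\}
=3\Big\{\frac{(N-1)^2(2N+1)e^2}2\Big\}^{1/3}.
$$
The constraint $s\ge0$ holds automatically wherever the ratio exceeds $N$. Equality in the last display has probability zero, which proves the first limit. Eq. (4) follows from equality in Eq. (10), with $N=K^2=4$. ∎

**Proof of Proposition 4.** Transform the responses linearly so that $\Sigma_0=I$, using its eigenbasis. With $r=\sigma_1/\sigma_2$, the penalty becomes
$$
\tfrac\gamma2\big(\lambda_{11}^2+\lambda_{22}^2+r\lambda_{12}^2+r^{-1}\lambda_{21}^2\big).
$$
The deficit is unchanged by this change of coordinates. Put $T=v_n^{-1/4}tJ$ and $s=\gamma(r+r^{-1})/(2\sqrt{v_n})$.

The limiting profile is $(z-s)t^2-t^4/2$, whose maximizers are nondegenerate unless $s=z$. By Lemma 3, $\delta_n^*$ is bounded if $z<0$. If $z>0$, only sequences $s_n\to z$ can give an unbounded deficit, and along them $\hat t\to0$. We assume $z>0$ from now on.

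*The profile near the pole.* Let $F_n(t,s)$ be the penalized objective maximized over $h$ in a sufficiently large ball. Primes on $F_n$ denote derivatives in $t$. By Eq. (11), the objective is uniformly strictly concave in $h$. It also differs by $O(n^{-1/4})$, with five derivatives, from a function that is even in $t$. The implicit function theorem gives, uniformly for $|t|\le1$ and bounded $s$,
$$
F_n''(0,s)\to2(z-s),\qquad F_n'''(0,s)=O(n^{-1/4}),\qquad F_n''''(t,s)\to-12. \tag{14}
$$
Block inversion in Eq. (6) gives
$$
\delta_n=\frac{2z+o(1)}{-F_n''(\hat t,s_n)}+o(1). \tag{15}
$$

*The slope at zero.* Since $W=W'$, the likelihood depends on $t$ only through $C$. At the maximizing $h$ for $t=0$,
$$
\Sigma\to I,\qquad
\partial_CL=\sqrt{v_n/2}\,\{\Gamma+o(1)\},\qquad
B=\frac{\Gamma^*+o(1)}{\sqrt2\,\|W\|},
$$
where $\Gamma^*$ is an independent copy of $\Gamma$. The last relation holds because the $B$ score has variance $2\|W\|^2\|\dot B\|^2$ and, since $\operatorname{tr}W=0$, is uncorrelated with the other $\psi$ scores.

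At $t=0$ we have $\partial_tC=v_n^{-1/4}(B\Sigma J-J\Sigma B)$. The envelope theorem therefore gives
$$
F_n'(0,s_n)=\frac{v_n^{1/4}}{\|W\|}\{\xi+o(1)\},\qquad
\xi=\tfrac12\langle\Gamma,\Gamma^*J-J\Gamma^*\rangle-\sqrt2\,\nu z\,\Gamma^*_{12}.
$$
Set
$$
z_1=\sqrt2\,\Gamma_{12},\quad z_2=\frac{\Gamma_{22}-\Gamma_{11}}{\sqrt2},\quad
z_3=\frac{\Gamma^*_{11}-\Gamma^*_{22}}{\sqrt2},\quad z_4=\sqrt2\,\Gamma^*_{12}.
$$
Then $\xi=z_1z_3+(z_2-\nu z)z_4$, which is nonzero almost surely. Reversing $t$ if necessary, we take the slope to be positive.

*The smallest curvature.* We use the standard scaling of an imperfect pitchfork (Golubitsky and Schaeffer, 1985). Let $\rho_n=F_n'(0,s_n)^{1/3}\asymp n^{-1/12}$, and define
$$
\Phi_n(w)=\rho_n^{-4}F_n(\rho_nw,s_n),\qquad k_n=-\Phi_n''(0).
$$
By Eq. (14), uniformly for $|w|\le1/\rho_n$,
$$
\Phi_n'(w)=1-k_nw+o(1)w^2-\{2+o(1)\}w^3,\qquad
-\Phi_n''(w)=k_n+o(1)w+\{6+o(1)\}w^2 .
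$$
At $\hat w=\hat t/\rho_n$, eliminating $k_n$ gives
$$
-\Phi_n''(\hat w)=1/\hat w+\{4+o(1)\}\hat w^2+o(1)\hat w .
$$

Also $\Phi_n(w)-\Phi_n(-w)=2w+o(1)(|w|^3+w^4)$. Hence any bounded subsequence of the global maximizers $\hat w$ is eventually positive. If instead $|\hat w|\to\infty$, the curvature diverges. It follows that
$$
\liminf\{-\Phi_n''(\hat w)\}\ge\min_{w>0}(1/w+4w^2)=3 .
$$

This bound is attained. By Eq. (14) and the intermediate value theorem, we can choose $s_n\to z$ with $k_n=3/2$. Stationarity then forces $\hat w$ to converge to $1/2$, the only real root of $1-3w/2-2w^3$. The curvature converges to $3$.

Eq. (15) now yields
$$
\delta_n^*\sim\frac{2z}{3}\,|\xi|^{-2/3}\big(\|W\|^4/v_n\big)^{1/6}.
$$
Since $\inf d_{\rm eff}=d_1-\delta_n^*$, the result follows. ∎

**Proof of Proposition 5.** The expected information is positive semidefinite. It is positive definite on $\ker D$, because $X$ has full column rank. The corrected degrees of freedom are therefore well defined and lie between zero and the model dimension.

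If $\Lambda_0\ne0$, then $C_0\ne0$, so $\Delta^2\gtrsim n$ throughout $M_0$. By Lemma 1, $\sup_{M_0}\ell\le\ell(\theta_0)-cn$ with probability tending to one. Hence $M_1$ with $\gamma=0$ is preferred.

Now let $\Lambda_0=0$. In the extended family, the expected information for $(\psi,C)$, divided by $n$, is Lipschitz in $\phi$ uniformly in $n$. This follows from the Gaussian information formula and the norm bounds in (A1)–(A3). By Lemma 2(a) and Eq. (5), it is uniformly positive definite at all the estimates, with probability tending to one.

The argument for Eq. (9) therefore applies to the corrected trace, for every $\gamma>0$ and every $\varepsilon\in(0,1)$. The corrected deficit is at most $q+o_p(1)$, uniformly in $\gamma$. Comparing with $M_0$ at $\gamma=0$ gives
$$
\inf{\rm pBIC}_F(M_1,\cdot)-\inf{\rm pBIC}_F(M_0,\cdot)\ge\{K^2-q+o_p(1)\}\log(Kn),
$$
which tends to infinity in probability. ∎
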